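\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\Real}{\mathbf{R}}
\newcommand{\Tor}{\mathbf{T}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\ear}{\mathcal{E}}
\newcommand{\poly}{\mathcal{P}}

\begin{document}
\title{The loop expansion for minimum weight matchings and\\ many-to-one matchings of random points in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Place independent uniform points on a flat torus of dimension $d$, and give each pair the weight $|x-y|^p$. We study the expected minimum weight per point, as the number of points tends to infinity, for three problems: perfect matching of one sample, assignment between two samples, and many-to-one matching between samples whose sizes have ratio $\alpha>1$. M\'ezard and Parisi proposed to correct the mean-field value of such constants by terms indexed by graphs with cycles. We prove that, for fixed $p$ and $\alpha$ and as $d\to\infty$, this expansion is asymptotic to all exponential orders: for every $\eps>0$, finitely many graphs determine the constant within $\eps^d$. We also evaluate the first correction, with its constant. For perfect matching it comes from triangles, is negative, and has relative order $d^{-3/2}(\sqrt3/2)^d$. For the bipartite problems it comes from 4-cycles, is positive, and has relative order $d^{-3/2}(4/(3\sqrt3))^d$.
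\end{abstract}

\section{Introduction}
We consider matching problems in which the vertices are random points and the weights are powers of distances. One of them is the many-to-one matching problem, which asks for the cheapest surjection from one finite set onto another. For points in space its optimum is the surjection distance of Eiter and Mannila \cite{EM}. Khandwawala \cite{Kh} found the limiting optimum for independent exponential weights, and presented independent weights as the mean-field approximation of random points in $\Real^d$. We determine the error of this approximation for large $d$, to every exponential order. The proof also covers the two classical Euclidean matching problems.

Normalize volume in $\Real^d$ so that the unit ball has volume 1. Let $\Tor$ be the cube of volume $n$ with opposite faces identified. Fix $p>0$, and give the pair $x,y\in\Tor$ the cost $c(x,y)=|x-y|^p$. The points within cost $t$ of a given point fill a volume $t^D$, where $D=d/p$. We take independent uniform points in $\Tor$, and write $M_n$ for the minimum cost in one of the following problems.
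\begin{description}
\item[(PM)] Perfect matching of $n$ points, with $n$ even.
\item[(AS)] Assignment between two sets of $n$ points. Here we put $\alpha=1$.
\item[(MO)] Many-to-one matching of $n$ points onto $\lceil n/\alpha\rceil$ points, for a fixed $\alpha>1$.
\end{description}
Let $\beta(d)$ denote any limit point of $n^{-1}\E M_n$ as $n\to\infty$. Our estimates hold for all limit points at once. On the torus of side 1 the minimum cost is $(n\mathrm{v}_d)^{-p/d}M_n$, where $\mathrm{v}_d$ is the Lebesgue measure of the unit ball.

We add to the mean-field variational problem one explicit term for each 2-connected graph with at most $K$ vertices. We show that for $K$ large in terms of $\eps$, and then $d$ large, the stationary value is within $\eps^d$ of $\beta(d)$.

\section{Background and overview of the methods}
M\'ezard and Parisi \cite{MP85} predicted the limiting cost of matching with independent weights. Aldous \cite{Al} proved the prediction for $D=1$ and W\"astlund \cite{Wa} for $D\ge1$; see also Salez \cite{Sa}. The answer comes from a recursive distributional equation (RDE) on a Poisson weighted infinite tree. The many-to-one problem leads to a two-step RDE \cite{Kh}.

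For Euclidean weights, M\'ezard and Parisi \cite{MP88} proposed to include the correlations among the weights one graph at a time, and they treated the triangle. Lucibello, Parisi and Sicuro \cite{LPS} wrote the whole series as a Mayer expansion over 2-connected graphs, and calculated the terms of all polygons. These calculations use the replica method, and whether the series describes the Euclidean constant has been disputed. Each correction is exponentially small in $d$ \cite{BM}. On the basis of simulations and a heuristic argument, Houdayer, Boutet de Monvel and Martin \cite{HBM} concluded that the mean-field value has a relative error of order $d^{-2}$, which no finite number of terms could then capture.

The first-order behaviour of the constants as $d\to\infty$ was found by Bertsimas and van Ryzin \cite{BvR} for perfect matching and by Talagrand \cite{Ta} for assignment. For the existence of the assignment constant in the cube see \cite{BB,GT}. A Poisson process in high dimension is locally close to a tree, a fact that has been used for spanning trees \cite{Pe} and stable matchings \cite{HMP}. Local convergence of this kind discards the cycles, whose effect we have to measure.

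We work with the exact cavity recursion of the Euclidean graph, and proceed in three steps. First, we give an exponentially small fraction of the points a random penalty for staying unmatched. An alternating path has only one far end, so the total influence of an inserted point on all cavity fields is at most $e^{Cd}$. A random walk of $L$ steps spreads over a volume of about $(L/e)^{d/2}$. Hence a bounded number of steps of the recursion turns this crude bound into an error $\eps^d$.

Second, we repeatedly resample the neighbours of the points under study. This shows that the law of the cavity field satisfies the RDE up to a polynomial correction of bounded degree and an error $\eps^d$.

Third, we identify this polynomial without computing it. It does not depend on the density of the points, and at very low density the Mayer expansion holds for elementary reasons. Bounded degree lets us extrapolate from there.

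\section{Contributions of this paper}
We prove that the loop expansion is an asymptotic expansion of the Euclidean constant for all three problems, and we obtain the sign, exponential rate and prefactor of its first term. In particular the Euclidean and mean-field constants agree to all orders in $1/d$, contrary to the conclusion of \cite{HBM}. The proof needs no rate of decay of correlations on the tree. This matters for (PM) and (AS), where the linearized RDE has an eigenvalue of modulus one.

The expansion itself is due to \cite{MP88,LPS}. We write it with cavity fields instead of replicas, and make no use of the replica calculation. The dominance of polygons in high dimension is familiar from the theory of fluids \cite{FP}. Our first two steps resemble the use of Ward identities and graph expansions for random band matrices \cite{YYY}, and the third is related in spirit to the polynomial method of \cite{CGTH}.

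We do not prove that the series converges for fixed $d$. Our estimates are not uniform in $p$ or as $\alpha\downarrow1$.

\section{Main results}\label{sec:results}
\subsection{The loop expansion}
Each point has a type $i$, and can be matched only to points of the partner type $\bar\imath$. In (PM) there is one type, which is its own partner. In (AS) and (MO) there are two types, $o$ and $m$. The points of type $m$ in (MO) may have any degree, and we call them \emph{hubs}. Put $\delta=2D^{-1}\log d$, and define intensities $\lambda_i$ and intervals $I_i=[\ell_i,\Theta_i)$ as follows.
\[
\begin{array}{l|ccc}
 &\lambda_i&\ell_i&\Theta_i\\ \hline
\text{(PM), (AS)}&1&-\tfrac12-\delta&\tfrac12+\delta\\
\text{(MO), type }o&1&-\delta&1+\delta\\
\text{(MO), type }m&1/\alpha&0&\delta
\end{array}
\]
The cutoffs $\Theta_i$ make all the integrals below finite. Let $R^p=\Theta_i+\Theta_{\bar\imath}=1+2\delta$, so that $R^d\le d^4$. Two points are \emph{adjacent}, written $z\sim w$, if they have partner types and are at distance less than $R$.

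Give each point $z$ a \emph{penalty} $\theta_z\in[\ell_i,\Theta_i]$. Let $g$ be a finite graph whose edges join adjacent points. A \emph{solution} is a set of edges of $g$ in which every point other than a hub has degree at most one. Points of degree zero are \emph{exposed}. The cost of a solution is the cost of its edges plus the penalties of its exposed points, and $C^g$ is the minimum cost. For any quantity $W$ that depends on the edge set, put
\[
\partial_gW=\sum_{g'\subset g}(-1)^{|g\setminus g'|}\,W^{g'},
\]
where $g'$ ranges over the subsets of the edges.

A \emph{profile} is a family $f=(f_i)$ of bounded measurable functions on $\Real$, with $f_i=0$ on $[\Theta_i,\infty)$ and $f_i$ constant on $(-\infty,\ell_i)$. This constant is the \emph{mass} of $f_i$. One should think of $f_i$ as $\lambda_i$ times a complementary cdf. We drop the type when it is clear, and write $\int_I$ for $\sum_i\int_{I_i}$. A \emph{block} is a single edge or a 2-connected graph. For $k\ge2$ and $f$ of bounded variation, define
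\begin{equation}\label{eq:Psi}
\Psi_k(f)=\frac1{k!}\sum_{i_1,\dots,i_k}\int\rd x_2\cdots\rd x_k\sum_g\int\partial_gC\ \prod_{v=1}^k(-\mathrm{d}f_{i_v})(\theta_v).
\end{equation}
Here the $v$th point has position $x_v$, type $i_v$ and penalty $\theta_v$, with $x_1=0$. The graph $g$ ranges over the blocks on these $k$ points whose edges join adjacent points. In Section~\ref{sec:cycles} we extend $\Psi_k$ to all profiles and compute its gradient $\Psi_k'$ with respect to the values of $f$ on $I$.

For a nonnegative profile with masses $\lambda_i$, the action truncated at $K$ vertices is
\[
\act_K(f)=\sum_i\lambda_i\ell_i+\int_If\Bigl(1-\log\frac f\lambda\Bigr)+\sum_{k=2}^K\Psi_k(f).
\]
Its stationary points solve
\begin{equation}\label{eq:rdeK}
f=\lambda\exp\Bigl(\sum_{k=2}^K\Psi_k'(f)\Bigr)\quad\text{on }I.
\end{equation}
The single edge gives $\Psi_2'(f)=-h[f]$, where
\[
h_i[f](t)=\int_{\Real^d}f_{\bar\imath}(|x|^p-t)\rd x=\int_\Real D(t+s)_+^{D-1}f_{\bar\imath}(s)\rd s .
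\]
So for $K=2$, equation (\ref{eq:rdeK}) is the mean-field RDE with a cutoff.

\begin{theorem}\label{thm:all}
Fix $p>0$ and one of the problems (PM), (AS), (MO), with $\alpha$ fixed. For each $K\ge2$ and all large $d$, equation (\ref{eq:rdeK}) has exactly one solution $f^K$ that has masses $\lambda_i$, satisfies $0\le f^K\le2$, and in (AS) has equal components. For every $\eps>0$ there is $K_0$ such that, for each $K\ge K_0$ and all sufficiently large $d$,
\[
|\beta(d)-\act_K(f^K)|\le\eps^d .
\]
\end{theorem}

\subsection{The first correction}
Let $\xi,\xi'$ be independent exponential variables of mean 1. We define the mean-field constant, without cutoff, by
\begin{equation}\label{eq:mf}
c_*(\alpha,D)=\sup_{x,\ y\ge0}\Phi(x,y),\qquad
\Phi(x,y)=\E\Bigl[\xi\,x(\xi)+\frac{\xi'y(\xi')}\alpha-\frac{(x(\xi)+y(\xi'))_+^{D+1}}{\alpha(D+1)}\Bigr],
\end{equation}
where $x$ and $y$ are bounded measurable functions. This is a variational form of the usual cavity formula (see Section~\ref{sec:mf}). Thus $c_*(1,D)$ is the M\'ezard--Parisi constant and $c_*(\alpha,1)$ is the constant of \cite{Kh}. As in \cite{Kh}, let $w_o\ge0$ solve $w_o+e^{-w_o}=\alpha$. Put $G=\int_{w_o}^\infty\sqrt t\,e^{-t}\rd t$.

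\begin{theorem}\label{thm:first}
Fix $p>0$ and $\alpha\ge1$, and let $d\to\infty$. For (PM),
\[
\beta(d)=\frac12\,c_*(1,d/p)-(1+o(1))\,\frac{\sqrt3\,\Gamma(7/3)^3}{4\sqrt{2\pi}}\ \frac p{d^{3/2}}\Bigl(\frac{\sqrt3}2\Bigr)^d .
\]
For (AS) and (MO),
\[
\beta(d)=c_*(\alpha,d/p)+(1+o(1))\,\frac{9\sqrt{6\pi}}{64\,\alpha^2}\,G\Bigl(G+\frac23w_o^{3/2}\Bigr)\frac p{d^{3/2}}\Bigl(\frac4{3\sqrt3}\Bigr)^d .
\]
\end{theorem}

For $p=1$ and $d=10$ these leading terms amount to relative corrections of $-0.44\%$ for (PM) and $+0.11\%$ for (AS). The simulations in \cite[Tables 5 and 6]{HBM} give $-0.38\%$ and $+0.13\%$.

\section{The cavity recursion}
We write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le d^Cy$ for all large $d$ and then all large $n$. The constant $C$ may depend on $p$, $\alpha$ and other parameters that stay fixed as $d\to\infty$, such as the sizes of the graphs involved. It does not depend on positions, levels $t$ or penalty distributions. Throughout, $0<\eps<1/2$.

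\subsection{Deterministic facts}
For a finite set $\omega$ of points, let $C(\omega)$ be the minimum cost in the full adjacency graph. Everything in this subsection also holds for a subgraph.

Hubs can be removed by passing to an \emph{auxiliary graph}. Keep each hub as a vertex of degree at most one. For each of its neighbours add a spare copy of the hub, with penalty 0, joined only to that neighbour. The minimum cost is unchanged. When one vertex is added to or deleted from a weighted graph, an optimal matching can be updated by switching along a single alternating path that starts at this vertex. Therefore
\begin{equation}\label{eq:path}
\begin{gathered}
\text{on adding or deleting a point $w$, an optimum can be updated so that the}\\
\text{set of exposed auxiliary vertices changes in at most $2(1+\deg w)$ elements.}
\end{gathered}
\end{equation}

For $z\notin\omega$ define the \emph{cavity field} $X_\omega(z)=C(\omega+z)-C(\omega)$ if $z$ is not a hub. For a hub put $X_\omega(z)=C(\omega+z)-C(\omega+z^0)$, where $z^0$ is $z$ with penalty 0. Let
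\[
Y_\omega(z)=\min_{w\in\omega,\ w\sim z}\{c(z,w)-X_{\omega-w}(w)\},\qquad\min\emptyset=\infty .
\]
The next lemma is standard for matchings. For hubs it extends the recursion of \cite{Kh} from trees to bipartite graphs.

\begin{lemma}\label{lem:rec}
We have $X_\omega(z)=\min\{\theta_z,\max\{\ell,Y_\omega(z)\}\}$. If $\theta_z>\ell$, then $z$ is exposed in every optimum for $\omega+z$ when $\theta_z<Y_\omega(z)$, and in none when $\theta_z>Y_\omega(z)$.
\end{lemma}
\begin{proof}
Write $Y=Y_\omega(z)$. The least cost of a solution in which $z$ has degree one is $C(\omega)+Y$. If $z$ is not a hub this proves the lemma, since $Y\ge-\Theta_{\bar\imath}=\ell_i$.

For a hub, let $C(\omega)+Y^*$ be the least cost of a solution that covers $z$. Then $X_\omega(z)=\min\{\theta_z,Y^*_+\}$, and it suffices to show that $Y^*_+=Y_+$. If $Y^*<Y$, the best covering solution uses at least two copies of $z$. In its symmetric difference with an optimum for $\omega$, take the path that starts at one of these copies. Since the graph is bipartite, the path does not end at another copy. Switching both matchings along it gives two solutions that cover $z$, one of them exactly once. Hence $Y+Y^*\le Y^*$, and so $Y^*<Y\le0$.
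\end{proof}

For a \emph{level} $t$ put $U_\omega(z,t)=\ind\{X_\omega(z)>t\}$ and $V_\omega(z,t)=\ind\{Y_\omega(z)>t\}$. Then $U=1$ for $t<\ell$ and $U=0$ for $t\ge\Theta$. For $t\in I$,
\begin{equation}\label{eq:rec}
U_\omega(z,t)=\ind\{\theta_z>t\}V_\omega(z,t),\qquad
V_\omega(z,t)=\prod_{w\in\omega,\ w\sim z}\bigl(1-U_{\omega-w}(w,c(z,w)-t)\bigr).
\end{equation}
Here we ignore ties. A tie forces an alternating sum of costs along a path to take a prescribed value, and so occurs only on a null set of positions.

\subsection{Poisson models}
A \emph{model} is a nonincreasing right-continuous profile $a$ with masses at most 1. It defines a Poisson process $\omega$ on $\Tor$, in which type $i$ has intensity $\mu=\mathrm{d}x\otimes(-\mathrm{d}a_i)(\theta)$. We use three standard facts \cite{LP}. The Mecke formula states that
\[
\E\sum_{w_1,\dots,w_k\in\omega\text{ distinct}}W(\mathbf w,\omega-\mathbf w)=\int\E W(\mathbf w,\omega)\,\mu^{\otimes k}(\mathrm{d}\mathbf w).
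\]
With $\nabla_wW=W(\omega+w)-W(\omega)$, the Poincar\'e inequality states that $\Var W\le\int\E(\nabla_wW)^2\mu(\mathrm{d}w)$. If $\mu$ depends linearly on a parameter, the derivative of $\E W$ is $\int\E\nabla_wW\,\dot\mu(\mathrm{d}w)$.

For $z$ of type $i$ and $t\in I_i$ define
\[
F_i(t)=\E V_\omega(z,t),\qquad H(z,t)=\int_{w\sim z}U_\omega(w,c(z,w)-t)\,\mu(\mathrm{d}w),\qquad h=\E H,\qquad\tilde H=H-h .
\]
Put $f=aF$ and $\hat f=ae^{-h}$ on $I$. Outside $I$ put $F=1$, $f=\hat f=a$ and $\tilde H=0$. Then $0\le H\le R^d$ and $h=h[f]$. The mean-field RDE would say that $f=\hat f$.

The law of $X_\omega(w)$ does not depend on the position of $w$, and the cost of an edge has density at most $DR^d$. So by the Mecke formula,
\begin{equation}\label{eq:lip}
\Prob\{s\le Y_\omega(z)\le t\}\le DR^d\,\|a\|_\infty(t-s).
\end{equation}

\section{Short cycles in high dimension}\label{sec:cycles}
For a connected graph $g$, let $\vol(g)$ be the volume of the placements of its vertices in which one given vertex is at the origin and all edges are shorter than $R$. Suppose the vertices are ordered so that each, except the first, has an earlier neighbour. The \emph{rank} of the ordered graph is the number of vertices with at least two earlier neighbours. Put $\vartheta_j^2=j^{j-2}/(j-1)^{j-1}$. Then $\vartheta_3=\sqrt3/2$, $\vartheta_4=4/(3\sqrt3)$ and $\vartheta_j^2\le e/j$.

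\begin{lemma}\label{lem:vol}
\begin{enumerate}
\item[(a)] If $J$ is the indicator of a ball of volume $b$, then $\|J^{*j}\|_\infty\le\vartheta_j^db^{j-1}$ for $j\ge2$. A $j$-cycle whose sides are restricted to balls of volumes $b_1,\dots,b_j$ has placements of volume at most $\vartheta_j^d\prod_eb_e^{1-1/j}$. In particular $\vol(g)\lesssim\vartheta_j^d$ if $g$ contains a $j$-cycle.
\item[(b)] For every $\eps$ there is $s$ such that $\vol(g)\lesssim\eps^d$ whenever $g$ has rank at least $s$.
\item[(c)] For every $\eps$ there is $K$ such that $\vol(g)\lesssim\eps^d$ for every block with more than $K$ vertices.
\item[(d)] A block with at least four vertices has $\vol(g)\lesssim\vartheta_4^d$. A bipartite block with at least five vertices has $\vol(g)\lesssim0.68^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Use $\|J_1*\dots*J_j\|_\infty\le\prod_e\|\hat J_e\|_j$ and Beckner's inequality \cite{Be}, which states that $\|\hat J\|_j\le(q^{1/q}/j^{1/j})^{d/2}\|J\|_q$ for $q=j/(j-1)$. The resulting bounds do not depend on the normalization of volume.

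(b) Two balls of radius $R$ with centres at distance $\rho R$ intersect inside a ball of radius $R(1-\rho^2/4)^{1/2}$. Place the vertices in order. Placements with two vertices within distance $\eps R$ have volume $\lesssim\eps^d$. The others have volume $\lesssim(1-\eps^2/4)^{sd/2}$.

(c) Order the vertices along an ear decomposition. Every ear with an interior vertex lies on a cycle and raises the rank. So a large block has a long cycle or a large rank.

(d) A block with at least four vertices has a cycle of length at least 4. A bipartite block with at least five vertices contains $K_{2,3}$ or a cycle of length at least 6. We have $(e/6)^{1/2}<0.68$. The intersection bound in (b) gives $\vol(K_{2,3})\lesssim\max_\rho\rho^d(1-\rho^2/4)^{3d/2}=(3\sqrt3/8)^d$.
\end{proof}

By Lemma~\ref{lem:rec}, the derivative of $C$ with respect to $\theta_z$ is $V(z,\theta_z)$. Integrating (\ref{eq:Psi}) by parts gives, for $t\in I_{i_1}$,
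\begin{equation}\label{eq:grad}
\Psi_k'(f)(t)=\frac1{(k-1)!}\sum_{i_2,\dots,i_k}\int\rd x_2\cdots\rd x_k\sum_g\int\partial_gV(z_1,t)\prod_{v=2}^k(-\mathrm{d}f_{i_v})(\theta_v).
\end{equation}
By (\ref{eq:rec}), $\partial_gV$ is a polynomial in indicators $\ind\{\theta_v>s\}$, where $s$ is $\pm t$ plus an alternating sum of costs along a path. A product of such indicators at one vertex is again such an indicator. So the inner integral is a combination, with boundedly many bounded coefficients, of products $\prod_vf(s_v)$, where $s_v=-\infty$ is allowed.

This defines $\Psi_k'$ on all profiles, as a homogeneous polynomial of degree $k-1$. On profiles bounded by 2 with given masses, its size and its Lipschitz constants in $L^\infty(I)$ and $L^1(I)$ are $\lesssim\max_g\vol(g)$. If $f=0$ on $I$, no edge is worth using and $\Psi_k(f)=0$. Hence $\Psi_k$ extends to all profiles by continuity in $L^1(I)$, with the same bounds. We put $\psi_K=\sum_{k=3}^K\Psi_k'$ on $I$, and $\psi_K=0$ elsewhere. The size and the Lipschitz constants of $\psi_K$ are $\lesssim\vartheta_3^d$.

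The next lemma is Mayer's block decomposition, applied to cavity fields.

\begin{lemma}\label{lem:mayer}
Fix $N\ge3$. In a model with masses at most $\tau\le e^{-\sqrt d}$, we have $\|\hat f-fe^{-\psi_N(f)}\|_\infty\lesssim\tau^N$.
\end{lemma}
\begin{proof}
By M\"obius inversion, $V_\omega(z,t)$ is the sum of $\partial_gV(z,t)$ over the connected subgraphs $g$ of $\omega+z$ that contain $z$. Keep only those with fewer than $N$ points of $\omega$. The error vanishes unless the component of $z$ has at least $N$ such points. In that case it is bounded by a constant times the number of connected sets made of $z$ and exactly $N$ points. So $F=\sum_{k<N}F^{(k)}+\tilde O(\tau^N)$, where
\[
F^{(k)}(t)=\frac1{k!}\int\sum_{g\text{ connected on }z,w_1,\dots,w_k}\partial_gV(z,t)\ \mu^{\otimes k}(\mathrm{d}\mathbf w)\lesssim\tau^k .
\]
A connected graph rooted at $z$ consists of a set of blocks containing $z$, with a connected rooted graph attached at each other vertex $v$ of these blocks. By (\ref{eq:rec}), for every subset of the edges, $V(z,t)$ is a product over these blocks. The graph attached at $v$ acts only by replacing $\ind\{\theta_v>s\}$ with its own indicator $U(v,s)$. Each factor is multilinear in these indicators, so $\partial_g$ factorizes.

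The exponential formula now gives $F=\exp\sum_{k\ge2}\Psi_k'(aF)$, as an identity of formal series graded by the number of points. Comparing the terms of degree less than $N$ gives $F=e^{-h+\psi_N(f)}+\tilde O(\tau^N)$.
\end{proof}

\section{Long range independence}\label{sec:long}
Fix $\eta\in(0,1)$. A model is \emph{$\eta$-regular} if $-\mathrm{d}a\ge\eta^d\rd t$ on $I$. In Sections~\ref{sec:long}--\ref{sec:corrected} all models are $\eta$-regular, and constants may depend on $\eta$. We mark a subprocess of $\omega$ with intensity $\eta^d\rd x\rd\theta$ on $\Tor\times I$, and call its points \emph{probes}.

Let $\mathcal N(z)$ be the set of all possible points adjacent to $z$. In the next lemma, $B$ is a set of positions and types contained in a union of boundedly many sets $\mathcal N(z)$. The process $\omega'$ is $\omega$ with its points in $B$ resampled, and $S$ is a deterministic set of boundedly many points.

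\begin{lemma}\label{lem:infl}
We have
\begin{equation}\label{eq:sum}
\int_\Tor\int_I\E|V_{\omega+S}(y,s)-V_{\omega'}(y,s)|\rd s\rd y\lesssim\eta^{-d}.
\end{equation}
Moreover, for every $\eps$ there is $L$ such that, for all $z$ and $t$, the following event has probability $\lesssim\eps^d$: we have $U_{\omega+S}(z,t)\ne U_{\omega'}(z,t)$, although no path of at most $L$ edges through $\omega\cap\omega'$ joins $z$ to $S\cup(\omega\triangle\omega')$.
\end{lemma}
\begin{proof}
The part of (\ref{eq:sum}) with $y\in B$ is $\lesssim1$. By the Mecke formula and Lemma~\ref{lem:rec}, $\eta^d$ times the rest is the expected number of probes outside $B$ that are exposed for exactly one of $\omega+S$ and $\omega'$. By (\ref{eq:path}) this number is $\lesssim1$.

On the event in question we apply (\ref{eq:rec}) $L$ times. We find a path $z=w_0,w_1,\dots,w_L$ in $\omega\cap\omega'$, with levels $s_0=t$ and $s_j=c(w_{j-1},w_j)-s_{j-1}\in I$, such that the two values of $V(w_L,s_L)$ differ when the path is deleted. By the Mecke formula the probability is at most
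\[
\int\Prob\{V_{\omega+S}(y,s)\ne V_{\omega'}(y,s)\}\ \Pi(\mathrm{d}y,\mathrm{d}s),
\]
where $\Pi$ is the intensity of the endpoint $(w_L,s_L)$. The mass of $\Pi$ and the density of its level are $\lesssim1$. The density of its position is $\lesssim\vartheta_L^d$, by Lemma~\ref{lem:vol}(a).

Suppose that $s$ is more than $\rho$ away from $Y_{\omega'}(y)$ and from the ends of $I$. If the two indicators differ at $s$, they differ on a subinterval of $I$ of length $\rho$. By (\ref{eq:lip}) and (\ref{eq:sum}) the integral is therefore $\lesssim\rho+\rho^{-1}(\vartheta_L/\eta)^d$. Take $\rho=\eps^d$ and $L$ large.
\end{proof}

\begin{lemma}\label{lem:var}
Let $\Pi$ be a measure on $\Tor\times I_i$ of mass $\lesssim1$, whose marginal on $\Tor$ has density $\lesssim\sigma^d$, where $\sigma<\eta^2$. Then $\Var\int V_\omega\rd\Pi\lesssim(\sigma/\eta^2)^{d/3}$.
\end{lemma}
\begin{proof}
Spread each level uniformly over a subinterval of $I_i$ of length $\rho$ that contains it. By (\ref{eq:lip}), this changes the integral by a variable with second moment $\lesssim\rho$. The new measure has a density $\phi$, and $\bar\phi(y)=\sup_s\phi(y,s)$ satisfies $\bar\phi\lesssim\sigma^d/\rho$ and $\int\bar\phi^2\lesssim\sigma^d/\rho^2$.

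Let $W$ be the sum of $\phi$ over the exposed probes of type $i$. By (\ref{eq:path}), $|\nabla_wW|$ is at most the sum of $\bar\phi$ over a set of at most $2(1+\deg w)$ points. The Poincar\'e inequality, the Cauchy--Schwarz inequality and translation invariance give $\Var W\lesssim\int\bar\phi^2$.

Identify a probe with the pair $z=(y,s)$. The Mecke formula gives $\E W=\eta^d\,\E\int\phi V_\omega$ and, with (\ref{eq:sum}),
\[
\eta^{-2d}\E W^2\ge\iint\phi(z)\phi(z')\,\E[V_{\omega+z'}(z)V_{\omega+z}(z')]\rd z\rd z'
\ge\E\Bigl(\int\phi V_\omega\Bigr)^2-\tilde O\Bigl(\frac{\sigma^d}{\rho\eta^d}\Bigr).
\]
Hence $\Var\int V_\omega\rd\Pi\lesssim\rho+\rho^{-2}(\sigma/\eta^2)^d$. Take $\rho=(\sigma/\eta^2)^{d/3}$.
\end{proof}

\section{Resampling the neighbours}
\subsection{Decoupling}
Let $\gamma$ be a deterministic set of boundedly many points. A \emph{monomial} on $\gamma$ is a product of boundedly many indicators,
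\[
O=\prod_jU_{\omega+S_j}(v_j,t_j),\qquad v_j\in\gamma,\quad S_j\subset\gamma-v_j .
\]
For each $v\in\gamma$ take an independent Poisson process $\zeta_v$ on $\mathcal N(v)$ with intensity $\mu$. We call its points \emph{ghosts}, and those of $\omega$ \emph{real}. Put
\[
Z_v=\min_{y\in\zeta_v}\{c(v,y)-X_\omega(y)\}.
\]
Given $\omega$, the $Z_v$ are independent, and $\Prob\{Z_v>t\mid\omega\}=e^{-H(v,t)}$ for $t\in I$. Let $O^*$ be the monomial $O$ evaluated with $\omega$ removed and with each penalty $\theta_v$ replaced by $\min\{\theta_v,\max\{\ell,Z_v\}\}$.

Given $\eps$, take $L$ from Lemma~\ref{lem:infl}. An \emph{ear} is a sequence $y_1,\dots,y_j$ of distinct real or ghost points, $1\le j\le L+1$, such that $v\sim y_1\sim\dots\sim y_j\sim v'$ for some $v,v'\in\gamma$. If $j=1$ we require $v\ne v'$. We call $v$ and $v'$ its ends. Let $\ear_v$ be the event that some ear has $v$ as an end, and put $\ear=\bigcup_v\ear_v$.

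\begin{lemma}\label{lem:swap}
\begin{enumerate}
\item[(a)] For every monomial, $\E[(O-O^*)\ind_{\ear^c}]\lesssim\eps^d$.
\item[(b)] For all levels $t_v\in I$,
\[
\Bigl|\E\prod_{v\in\gamma}\bigl(V_\omega(v,t_v)-e^{-H(v,t_v)}\bigr)\Bigr|\le\Prob\Bigl\{\bigcap_v\ear_v\Bigr\}+\tilde O(\eps^d).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma_0\subset\gamma$. For each $v\in\gamma_0$, exchange the real points and the ghosts in the part of $\mathcal N(v)$ that lies in no other $\mathcal N(v')$. Write $\omega'$ for the new real process. The exchange preserves the joint law and every event $\ear_v$.

Suppose that no ear has an end in $\gamma_0$. Then all real and ghost neighbours of $\gamma_0$ are exchanged. Fix $v\in\gamma$, a level $t$ and a set $S\subset\gamma_0-v$. We claim that, outside an event of probability $\lesssim\eps^d$, every $y\in(\omega\cap\mathcal N(v))\cup\zeta_v$ satisfies
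\begin{equation}\label{eq:same}
U_{\omega+S-y}(y,c(v,y)-t)=U_{\omega'-y}(y,c(v,y)-t).
\end{equation}
Deleting an absent point has no effect here. Indeed, the Mecke formula turns $y$ into a deterministic point and restores the law of $(\omega,\omega')$. A path of at most $L$ edges from $y$ to $S$, or to another exchanged point, would give an ear with an end in $\gamma_0$. So the claim follows from Lemma~\ref{lem:infl}.

(a) Take $\gamma_0=\gamma$. Expand $O$ by (\ref{eq:rec}), stopping each branch when it first leaves $\gamma$. This expresses $O$ through the left sides of (\ref{eq:same}), with $y$ real and $(v,t,S)$ in a bounded deterministic list. After the exchange, $O^*$ is the same expression in the right sides.

(b) We may replace $e^{-H(v,t_v)}$ by $\ind\{Z_v>t_v\}$. On the event that $v$ is the first point of $\gamma$ for which $\ear_v$ fails, use the exchange with $\gamma_0=\{v\}$. By (\ref{eq:same}) it reverses the sign of the factor at $v$ and preserves the other factors, outside an event of probability $\lesssim\eps^d$. So this event contributes $\tilde O(\eps^d)$.
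\end{proof}

\subsection{Concentration}
\begin{lemma}\label{lem:conc}
There is $b>0$ such that $\sup_I|F-e^{-h}|\lesssim e^{-bd}$. For every $\eps$ there is $k$ such that $\E|\tilde H(z,t)|^k\lesssim\eps^d$.
\end{lemma}
\begin{proof}
Define a positive operator of norm at most $R^d$ by
\[
(Pg)(z,t)=\int_{y\sim z}a(s)\ind\{s\in I\}\,g(y,s)\rd y,\qquad s=c(z,y)-t .
\]
Then $\tilde H=P(V-F)$ on $I$.

\emph{The first moment.} Fix a level $s$, and let $\phi$ be the uniform probability density on a ball of volume between $e^{-d}$ and $R^d$. The stationary field $V(\cdot,s)-F(s)$ has a spectral measure of mass at most 1. By H\"older's inequality for this measure,
\[
\Var(\phi*V)\le\bigl(\Var(\phi^{*j}*V)\bigr)^{1/j}.
\]
For a large fixed $j$, Lemmas~\ref{lem:vol}(a) and~\ref{lem:var} show that the right side is exponentially small. So for some $b>0$, the integral of $V(\cdot,s)-F(s)$ over any ball of radius at most $R$ has $L^1$ norm $\lesssim e^{-2bd}$.

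Divide $I$ into $\lceil e^{bd}\rceil$ equal intervals, and in $P(V-F)$ replace $s$ by the left end of its interval. By (\ref{eq:lip}) and the monotonicity of $a$, the error in $L^1$ is $\lesssim e^{-bd}$. Each interval corresponds to a difference of two balls. Hence $\E|\tilde H|\lesssim e^{-bd}$. Lemma~\ref{lem:swap}(b) with one point gives $F-\E e^{-H}\lesssim\vartheta_3^d$. The first assertion follows, after decreasing $b$.

\emph{High moments of $P(V-e^{-H})$.} Write the $k$th power, for even $k$, as an integral over $k$ neighbours $\gamma$ of $z$, and apply Lemma~\ref{lem:swap}(b). On $\bigcap_v\ear_v$ we find a graph of rank at least $k/2$, as follows. List $z$ first. List an unlisted point of $\gamma$, and go on listing the points along one of its ears. Stop on meeting a listed point, or after listing the other end. The last point listed has two earlier neighbours, and at most two points of $\gamma$ have been used. Now repeat.

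By the Mecke formula and Lemma~\ref{lem:vol}(b), the $k$th moment is $\lesssim\eps^d$ for large $k$. By the first assertion the same holds for
\[
W=P(V-e^{-H})+P(e^{-h}-F).
\]

\emph{High moments of $\tilde H$.} Put $q=e^{-H}-e^{-h}$. Then $\tilde H=Pq+W$ and $|q|\le|\tilde H|$, so for every $j$,
\[
|\tilde H|\le P^j|q|+\sum_{r<j}P^r|W| .
\]
The second derivative of $e^{-x}$ lies in $[0,1]$ for $x\ge0$, which gives $q^2\le2(q+e^{-h}\tilde H)$. By the Cauchy--Schwarz inequality,
\[
(P^j|q|)^2\le2R^{dj}\Bigl(P^j(V-F)-P^{j-1}W+P^j\bigl(e^{-h}P(V-F)\bigr)\Bigr).
\]
For large $j$ the first and third terms have second moments $\lesssim\eps^d$, by Lemmas~\ref{lem:vol}(a) and~\ref{lem:var}. Since they are bounded by a power of $d$, the same holds for their higher moments. Thus $\E|\tilde H|^{2k}\lesssim\eps^d$.
\end{proof}

\section{The corrected recursive distributional equation}\label{sec:corrected}
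\subsection{Existence of a polynomial correction}
\begin{lemma}\label{lem:poly}
For every $\eps$ there is a polynomial map $\poly$ of two profiles, whose degree is bounded independently of $d$, such that every $\eta$-regular model satisfies
\[
\|f-\hat f-\poly(\hat f,f)\|_\infty\lesssim\eps^d .
\]
The map $\poly$ does not depend on the model. If $g_0$ is bounded by 2 and $g,g'$ are uniformly within $e^{-\sqrt d}$ of $g_0$, then $\|\poly(g,g_0)-\poly(g',g_0)\|_\infty\le\frac12\|g-g'\|_\infty$ for large $d$.
\end{lemma}
\begin{proof}
Fix $t\in I$. A \emph{term} is an integral
\[
\int\kappa\prod_{v\text{ passive}}g_v(s_v)\ \E[O]\prod_{v\text{ active}}(-\mathrm{d}a)(\theta_v)\rd\mathbf x
\]
over the placements $\mathbf x$ of an ordered connected graph, with its first vertex at the origin. Each vertex has a type and is either active or passive. The monomial $O$ is on the set $\gamma$ of active vertices, and each $g_v$ is $f$ or $\hat f$. The bounded coefficient $\kappa$ and all levels are measurable functions of $t$ and $\mathbf x$ that do not depend on the model.

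A term without active vertices is \emph{closed}; it is a polynomial in $(\hat f,f)$. We show that every term equals, up to $\tilde O(\eps^d)$, a bounded sum of closed terms and terms of higher rank. Terms of large rank are $\lesssim\eps^d$ by Lemma~\ref{lem:vol}(b). So finitely many repetitions reduce any term to closed ones.

We first record the form of $O^*$. As after (\ref{eq:grad}), it is a combination of products with one indicator for each active vertex. Integrating over the penalties and the ghosts turns each product into
\begin{equation}\label{eq:dress}
\prod_{v\in\gamma}\hat f(s_v)\,e^{-\tilde H(v,s_v)}.
\end{equation}
Since $H,h\ge0$, replacing an exponential by its Taylor polynomial of degree $k-1$ changes its factor by at most $|\tilde H|^k$. By Lemma~\ref{lem:conc}, this error has $L^2$ norm $\lesssim\eps^d$ for large $k$. Each factor $\tilde H$ is an integral over one new active vertex minus an integral over one new passive vertex. So the Taylor expansion produces terms, in which the old vertices are all passive.

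\emph{Step 1: up to terms of higher rank and $\tilde O(\eps^d)$, we may replace $O$ by $O^*$.}
By Lemma~\ref{lem:swap}(a) we need only treat $\E[(O-O^*)\ind_\ear]$. Let $\nu$ be the number of ears. The Bonferroni inequalities give
\[
\Bigl|\ind_\ear-\sum_{j=1}^{j_0-1}(-1)^{j-1}\binom\nu j\Bigr|\le\binom\nu{j_0}.
\]
Each $\binom\nu j$ is a sum, with bounded coefficients depending only on positions and types, over the sets of real and ghost points that are unions of $j$ ears. Append such a set to the ordered graph, ear by ear. Every ear that contains a new point raises the rank, since its last new point has two earlier neighbours. For large $j_0$, a union of $j_0$ distinct ears has many points, and so the rank is large. By the Mecke formula and Lemma~\ref{lem:vol}(b), the remainder contributes $\tilde O(\eps^d)$.

Apply the Mecke formula to $\E[O\binom\nu j]$. The points of the ears become active vertices, and the real ones join all the sets $S$ in the monomial. We obtain terms of higher rank.

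In $\E[O^*\binom\nu j]$, first apply the Mecke formula to the ghosts only. A ghost $y\in\zeta_v$ becomes an active vertex, and multiplies $\ind\{Z_v>s\}$ by $1-U_\omega(y,c(v,y)-s)$. Then integrate over the remaining ghosts as in (\ref{eq:dress}), and expand the exponentials. The error is $\lesssim\eps^d$ by the Cauchy--Schwarz inequality, because the number of choices of real points has second moment $\lesssim1$. Finally apply the Mecke formula to the real points. Again we obtain terms of higher rank.

\emph{Step 2: products of centred factors.}
After Step 1 and (\ref{eq:dress}), all randomness is in a product of factors $\tilde H$ at passive vertices. For $t\in I$ and $s=c(z,y)-t$, put
\[
(Qg)(z,t)=\int_{y\sim z}\hat f(s)g(y,s)\rd y,\qquad\Delta(t)=\int_{y\sim z}(\hat f-f)(s)\rd y ,
\]
and let both vanish for $t\notin I$. Call $Q^{j-1}\tilde H$ a \emph{random factor of length $j$}, and $Q^{j-1}\Delta$ a \emph{deterministic factor}.

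Write a product of such factors as a sum of terms, apply Step 1 to each, and recombine. Each $\tilde H$ has its own active vertex, and all the sets $S$ are empty. The effect is therefore to replace every $\tilde H$, simultaneously, by
\[
\int_{y\sim z}(\hat fe^{-\tilde H}-f)\rd y,\qquad\text{which we expand as}\qquad
\Delta-Q\tilde H+\sum_{r=2}^{k-1}\frac{(-1)^r}{r!}Q(\tilde H^r).
\]
So each random factor becomes deterministic, or becomes longer by one, or splits into at least two random factors at a new passive vertex.

We repeat this operation, discarding two kinds of products. A product with a sufficiently long random factor is $\lesssim\eps^d$ in mean, by Lemmas~\ref{lem:vol}(a) and~\ref{lem:var}. So is a product with sufficiently many factors, by Lemma~\ref{lem:conc} and H\"older's inequality. The number of factors never decreases. In a round in which it does not increase, every remaining random factor becomes longer. Hence after a bounded number of rounds only deterministic factors are left, and these give closed terms.

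\emph{Step 3: conclusion.}
Apply the reduction to the one-vertex term $f(t)=\int\E U_\omega(0,t)\,(-\mathrm{d}a)(\theta)$. At the first use of (\ref{eq:dress}) the constant term is $\hat f(t)$, and we omit the linear term because $\E\tilde H=0$. Let $\poly$ be the sum of all the other closed terms, and put $\poly=0$ outside $I$.

The terms of positive rank contain a cycle, so their Lipschitz constants are $\lesssim\vartheta_3^d$. The terms of rank zero combine into products with at least two factors $\Delta$. Where the two arguments differ by at most $e^{-\sqrt d}$, their Lipschitz constants are $\lesssim e^{-\sqrt d}$.
\end{proof}

\subsection{Identifying the correction}
\begin{theorem}\label{thm:rde}
For every $\eps$ and $\eta$, and every sufficiently large fixed $K$, all $\eta$-regular models satisfy
\[
\Bigl\|f-a\exp\Bigl(\sum_{k=2}^K\Psi_k'(f)\Bigr)\Bigr\|_{L^\infty(I)}\lesssim\eps^d .
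\]
\end{theorem}
\begin{proof}
Take $\poly$ from Lemma~\ref{lem:poly} and $K$ from Lemma~\ref{lem:vol}(c), both with $\eps^2$ in place of $\eps$. Since $\psi_K\lesssim\vartheta_3^d$, a bounded number of terms of the exponential series gives a polynomial $\mathcal M(g)=ge^{-\psi_K(g)}+\tilde O(\eps^{2d})$. Consider the polynomial
\[
\mathcal D(g)=g-\mathcal M(g)-\poly(\mathcal M(g),g).
\]
Choose a fixed $N\ge K$ that bounds its degree and satisfies $\eps^{1/N}>\eta$. Put $\tau=\eps^{d/N}$.

Let $f$ come from the given model. Let $f^0$ be the profile with masses 1 that equals $(\Theta-t)/4$ on $I$. For $\tau_1,\tau_2\in[\tau,2\tau]$ put $g=\tau_1f+\tau_2f^0$. We claim that $g=a'F[a']$ for some $\eta$-regular model $a'$, where $F[a']$ is the function $F$ of that model.

The models with the same masses as $g$ form a convex set, compact in $L^1(I)$. On this set, $1-F[a']\lesssim\tau$, and by (\ref{eq:lip}) the Lipschitz constant of $F[a']$ on $I$ is $\lesssim\tau$. The function $g$ drops by at least $\tau/2$ at $\ell$, and decreases at rate at least $\tau/4$ on $I$. Hence $g/F[a']$ is again such a model, and decreases at rate at least $\tau/5\ge\eta^d$. The map $a'\mapsto g/F[a']$ is continuous, by (\ref{eq:lip}) and the continuity of $Y$ in the penalties. Schauder's fixed point theorem proves the claim.

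In the model $a'$, apply Lemma~\ref{lem:mayer} with $2N$ in place of $N$, and discard the blocks with more than $K$ vertices. This gives $\hat g=\mathcal M(g)+\tilde O(\eps^{2d})$. By Lemma~\ref{lem:poly} it follows that $\mathcal D(g)\lesssim\eps^{2d}$.

At each level, $\mathcal D(\tau_1f+\tau_2f^0)$ is a polynomial of degree at most $N$ in $(\tau_1,\tau_2)$. By Lagrange interpolation, its value at $(1,0)$ is at most $C_N\tau^{-N}$ times its maximum on $[\tau,2\tau]^2$. So $\mathcal D(f)\lesssim\eps^d$. Together with Lemma~\ref{lem:poly} for the given model, this says that
\[
\hat f+\poly(\hat f,f)=\mathcal M(f)+\poly(\mathcal M(f),f)+\tilde O(\eps^d).
\]
Both $\hat f$ and $\mathcal M(f)$ are exponentially close to $f$, the former by Lemma~\ref{lem:conc}. The Lipschitz bound for $\poly$ now gives $\hat f=\mathcal M(f)+\tilde O(\eps^d)$, which is the theorem.
\end{proof}

\section{Stability of the RDE}
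From now on all profiles have masses $\lambda_i$, and in (AS) they have equal components. Put $r[f]=f-\lambda e^{-h[f]}$ on $I$. Call $f$ an \emph{approximate solution} if $|f|\le2$ and $|r[f]|\le e^{-\sqrt d}$. Let $T_i(t)=e^{D(t-\Theta_i+\delta)}$, so that $T_i(\Theta_i)=d^2$. Put $\sigma_i=1$ in (PM) and (AS), and $\sigma_o=w_o$, $\sigma_m=1/w_o$ in (MO).

\begin{lemma}\label{lem:stab}
Uniformly over approximate solutions $f$ and $g$,
\begin{gather}
h_i[f]=(\sigma_{\bar\imath}+o(1))\,T_i+O(e^{-d^{1/4}})\quad\text{on }I_i,\label{eq:shape}\\
\|f-g\|_\infty\lesssim\|r[f]-r[g]\|_\infty .\label{eq:stab}
\end{gather}
\end{lemma}
\begin{proof}
Considering separately $x>1-d^{-2/3}$ and $x\le1-d^{-2/3}$, we see that uniformly for $x\le R^p$,
\begin{equation}\label{eq:kernel}
Dx_+^{D-1}=(1+o(1))De^{D(x-1)}+O(e^{-d^{1/4}}).
\end{equation}
Since $f\ge-e^{-\sqrt d}$, this gives $h_i=(1+o(1))s_{\bar\imath}T_i+O(e^{-d^{1/4}})$, where $s_i=\int_\Real f_i\rd T_i$. Substituting back,
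\[
s_i/\lambda_i=T_i(\ell_i)+\int_{T_i(\ell_i)}^{d^2}e^{-(1+o(1))s_{\bar\imath}T}\rd T+\tilde O(e^{-d^{1/4}}).
\]
Here $T_i(\ell_i)$ equals 1 for hubs, and is exponentially small otherwise.

In (PM) and (AS) the equation excludes $sd^2\le1$. It then gives $s^2\sim1-e^{-sd^2}$, so $s\to1$. In (MO) we have $s_m\ge1/\alpha-o(1)$. The equation for type $o$ then gives $s_os_m\to1$, and that for type $m$ gives
\[
\alpha=s_o+e^{-s_o}-e^{-s_od^2}+o(1).
\]
Thus $s_o\ge w_o-o(1)$, the last exponential tends to 0, and $s_o\to w_o$. This proves (\ref{eq:shape}).

By the mean value theorem, $r[f]-r[g]=(1+A)(f-g)$. Here $A$ is the linear part of $h[\cdot]$, followed by multiplication by a function between $\lambda e^{-h[f]}$ and $\lambda e^{-h[g]}$. Use the norm $\|u\|=\int_I|u|(\mathrm{d}T+\mathrm{d}t)$. By (\ref{eq:kernel}) and (\ref{eq:shape}), $A=A_0+o(1)$ in operator norm, where
\[
(A_0u)_i=\lambda_iT_ie^{-\sigma_{\bar\imath}T_i}\int_{I_{\bar\imath}}u_{\bar\imath}\rd T_{\bar\imath}.
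\]
To invert $1+A_0$, it suffices to invert the map $(u_i)\mapsto(u_i+q_iu_{\bar\imath})$ on numbers, where $q_i=\lambda_i\int_{I_i}T_ie^{-\sigma_{\bar\imath}T_i}\rd T_i$. In (PM) and (AS) this is multiplication by $2+o(1)$. In (MO),
\[
q_oq_m\to\frac{(1+w_o)e^{-w_o}}{w_o+e^{-w_o}}<1 .
\]
So $1+A$ has a uniformly bounded inverse. Since $\|Au\|_\infty\lesssim\|u\|\lesssim\|u\|_\infty$, we obtain (\ref{eq:stab}).
\end{proof}

We can now solve (\ref{eq:rdeK}). Given $r$ with $|r|\le e^{-\sqrt d}$, the map $g\mapsto\lambda e^{-h[g+r]}$ sends the continuous functions with $0\le g\le3/2$ on the closure of $I$ into an equicontinuous subset of themselves. By Schauder's theorem there is an approximate solution $f$ with $r[f]=r$. By (\ref{eq:stab}) it is unique, and its Lipschitz constant as a function of $r$ is $\lesssim1$. Equation (\ref{eq:rdeK}) reads
\begin{equation}\label{eq:contr}
r=\lambda e^{-h[f]}\bigl(e^{\psi_K(f)}-1\bigr).
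\end{equation}
The right side is exponentially small and is a contraction in $r$. Every solution of (\ref{eq:rdeK}) with $0\le f\le2$ is an approximate solution. This proves the existence and uniqueness of $f^K$.

\section{Completing the proof of Theorem~\ref{thm:all}}
Let $a$ be the model with masses $\lambda_i$ in which a penalty is uniform on $I_i$ with probability $\eps^d$, and equals $\Theta_i$ otherwise. Take $K$ large enough for Theorem~\ref{thm:rde}, with $\eta=\eps^3$ and accuracy $\eps^{4d}$. Write $\Psi=\sum_{k=2}^K\Psi_k$.

The profile $f$ of this model satisfies (\ref{eq:contr}) up to $\tilde O(\eps^d)$. Hence $\|f-f^K\|_\infty\lesssim\eps^d$. By (\ref{eq:shape}), $f^K(\Theta-)\le e^{-bd^2}$ for some $b>0$. So the expected number of exposed points is $\lesssim\eps^dn$.

\subsection{The cost with penalties}
For $0\le\tau\le1$ let $a_\tau$ be the model with masses $\lambda_i$ that equals $\tau a$ on $I$. Let $F_\tau$ and $f_\tau$ be its functions $F$ and $f$, and put $e(\tau)=n^{-1}\E C(\omega)$. Then $e(0)=\sum_i\lambda_i\ell_i$, and by Lemma~\ref{lem:rec},
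\[
\dot e(\tau)=\int_IaF_\tau=\tau^{-1}\int_If_\tau .
\]
We compare $e$ with
\[
\tilde e(\tau)=\sum_i\lambda_i\ell_i+\Psi(f_\tau)+\int_I\bigl(\tau ae^{\Psi'(f_\tau)}-f_\tau\Psi'(f_\tau)\bigr).
\]
Differentiation gives
\[
\frac{\mathrm d}{\mathrm d\tau}(\tilde e-e)=\int_I\bigl(\tau ae^{\Psi'(f_\tau)}-f_\tau\bigr)\Bigl(\frac1\tau+\frac{\mathrm d}{\mathrm d\tau}\Psi'(f_\tau)\Bigr).
\]
For $\tau\ge\eps^d$ the model is $\eps^3$-regular, so the first bracket is $\lesssim\eps^{4d}$. The derivative formula for Poisson processes, translation invariance and (\ref{eq:sum}) give $\int_I|\dot f_\tau|\lesssim\eps^{-3d}$. So the second bracket has $L^1$ norm $\lesssim\eps^{-3d}$.

At $\tau=\eps^d$ both $e$ and $\tilde e$ are $e(0)+\tilde O(\eps^d)$. Hence $e(1)=\tilde e(1)+\tilde O(\eps^d)$. In $\tilde e(1)$ we replace $a$ by $\lambda$ and $f$ by $f^K$, and use (\ref{eq:rdeK}). We obtain
\begin{equation}\label{eq:energy}
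n^{-1}\E C(\omega)=\act_K(f^K)+\tilde O(\eps^d).
\end{equation}

\subsection{Patching}
Give independent penalties of the same law to the samples that define $M_n$. They can be coupled with $\omega$ so as to differ from it in $O(\sqrt n)$ points on average. One point $w$ changes $C$ by $O(1+\deg w)$. Together with (\ref{eq:path}), this shows that (\ref{eq:energy}) and the bound on the number of exposed points also hold for these samples.

We have $C\le M_n$, since an edge of cost at least $R^p$ can be replaced by the penalties of its ends. For the converse we patch the optimum with penalties. Its edge set is almost surely unique, because a nontrivial signed sum of edge costs has no atoms. Its edges have expected cost at most $\E C+\tilde O(\eps^dn)$.

In (PM), match the exposed points greedily. By a packing argument, the closest pair among $j\ge2$ points has cost $\lesssim(n/j)^{1/D}$. So the expected added cost is $\lesssim\eps^{d/2}n$.

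In the bipartite problems we use the usual dyadic construction (see \cite{BB}). Let $\chi$ be the signed measure that gives mass $1$ to each exposed point of type $o$, and mass $j-1$ to each point of type $m$ that has degree $j$ in the optimum. Then $\chi(\Tor)=n-\lceil n/\alpha\rceil\ge0$. By translation invariance, $\E\chi(\Box)\ge0$ for every cube $\Box$. For any partition into cubes, (\ref{eq:path}) and the Efron--Stein inequality give $\sum_\Box\Var\chi(\Box)\lesssim n$. So for the dyadic partition into cubes of volume $b$,
\[
\E\sum_\Box\chi(\Box)_-\lesssim n\min\{\eps^d,b^{-1/2}\}.
\]

Start from the coarsest dyadic partition with $b\le1$. Inside each cube pair as many negative units of $\chi$ as possible with positive units, pass to the next coarser partition, and repeat. In the end all negative units are paired. Each exposed point of type $m$ takes the point of type $o$ that its positive unit represents. This is either an exposed point or a surplus partner of a hub. A cube of volume $b$ has diameter at most $5b^{1/d}$, so the expected added cost is
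\[
\lesssim\eps^dn+n\sum_b(1+b^{1/D})\min\{\eps^d,b^{-1/2}\}\lesssim\eps^{d/2}n .
\]
In (MO), finally join each point of type $o$ that is still exposed to its nearest hub. By the Cauchy--Schwarz inequality this also costs $\lesssim\eps^{d/2}n$.

We have shown that $\beta(d)=\act_K(f^K)+\tilde O(\eps^{d/2})$. Since $\eps$ is arbitrary, Theorem~\ref{thm:all} follows.\qed

\section{Evaluating the cost -- Proof of Theorem~\ref{thm:first}}
Let $j=3$ in (PM), and $j=4$ in (AS) and (MO). Write $f^*$ for the solution of (\ref{eq:rdeK}) with $K=2$. We have $\psi_K\lesssim\vartheta_j^d$. By (\ref{eq:stab}) and (\ref{eq:rdeK}), both $f^K-f^*$ and $\log(f^K/f^*)$ are therefore $\lesssim\vartheta_j^d$ on $I$. Since $f^*$ is stationary for $\act_2$,
\[
\act_K(f^K)=\act_2(f^*)+\sum_{k=3}^K\Psi_k(f^*)+\tilde O(\vartheta_j^{2d}).
\]
By Theorem~\ref{thm:all} and Lemma~\ref{lem:vol}(d), there is $\rho<\vartheta_j$ such that
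\begin{equation}\label{eq:two}
\beta(d)=\act_2(f^*)+\Psi_j(f^*)+O(\rho^d).
\end{equation}

\subsection{The mean-field term}\label{sec:mf}
The value of $\act_2(f^*)$ in (PM) is half its value in (AS), so we consider the bipartite problems. Suppose that $\pi(\xi,\xi')\ge0$ satisfies $\E[\pi\mid\xi]=\alpha\xi$ and $\E[\pi\mid\xi']\ge\xi'$. Young's inequality, applied to $\pi\cdot(x+y)$ in (\ref{eq:mf}), gives
\begin{equation}\label{eq:dual}
c_*(\alpha,D)\le\frac D{\alpha(D+1)}\,\E\pi^{1+1/D}.
\end{equation}

Let $x$ and $y$ be the inverse functions of $h_o[f^*]$ and $h_m[f^*]$, clipped to the closures of $I_o$ and $I_m$. Then $x(\xi)$ and $y(\xi')$ have complementary cdfs $f^*_o$ and $\alpha f^*_m$. For a single edge, $\partial_gC=-(\theta_1+\theta_2-c)_+$. Also $\E[\xi;\xi>h]=(1+h)e^{-h}$. These two identities give
\[
\act_2(f^*)=\Phi(x,y)\le c_*(\alpha,D).
\]
For $\alpha=1$ the condition $y\ge0$ is immaterial, because $\Phi(x-s,y+s)=\Phi(x,y)$.

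Put $\pi^*=(x(\xi)+y(\xi'))_+^D$ and $\bar h_i=h_i[f^*](\Theta_i)$. By the definition of $h$,
\[
\E[\pi^*\mid\xi]=\alpha\min\{\xi,\bar h_o\},\qquad\E[\pi^*\mid\xi']\ge\min\{\xi',\bar h_m\},
\]
with equality in the second relation unless $y(\xi')=0$. It follows that $\Phi(x,y)\ge\frac D{\alpha(D+1)}\E(\pi^*)^{1+1/D}$. We make $\pi^*$ admissible in (\ref{eq:dual}) by putting
\[
\pi=\begin{cases}\pi^*+e^{\bar h}(\xi-\bar h)_+(\xi'-\bar h)_+&\text{if }\alpha=1,\\
(1-u)\bigl(\pi^*+\alpha(\xi-\bar h_o)_+\bigr)+\xi\bigl((\xi'-\bar h_m)_++u\xi'\bigr)&\text{if }\alpha>1,\end{cases}
\]
where $u=e^{-\bar h_m}/(\alpha-1)$. By (\ref{eq:shape}), $\bar h_i$ has order $d^2$. So $\|\pi-\pi^*\|_{1+1/D}\le e^{-bd^2}$ for some $b>0$, and
\begin{equation}\label{eq:mfval}
\act_2(f^*)=c_*(\alpha,D)+\tilde O(e^{-bd^2}).
\end{equation}

The same construction, applied to a solution $(X,Y)$ of the RDE without cutoff that has finite moments, gives equality in (\ref{eq:dual}). Then $c_*(\alpha,D)=\alpha^{-1}\int_0^\infty z\,\Prob\{X+Y>z\}\rd(z^D)$ with $X,Y$ independent. This is the cavity formula of \cite{MP85,Sa,Kh}.

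\subsection{The density of polygons}
Consider the placements of a $j$-cycle, with sides of lengths $r_e$, and put $b_e=r_e^d$. The joint density $\varpi_j$ of the $b_e$ is the density at the origin of a sum of $j$ independent vectors, uniform on the spheres of radii $r_e$.

The sum of two such vectors has, at distance $\rho$ from the origin, the density
\[
q_{r,r'}(\rho)=\frac{k_d\sin^{d-3}\varphi}{d\,rr'\rho^{d-2}},\qquad k_d\sim\sqrt{d/(2\pi)} .
\]
Here $\varphi$ is the angle opposite $\rho$ in the triangle with sides $r,r',\rho$. We have $\varpi_3=q_{r_1,r_2}(r_3)$ and $\varpi_4=\int q_{r_1,r_2}q_{r_3,r_4}\rd(\rho^d)$. For unit sides, Laplace's method gives
\[
\varpi_3(\mathbf1)\sim\frac{\vartheta_3^{d-3}}{\sqrt{2\pi d}},\qquad
\varpi_4(\mathbf1)=\frac{k_d^2}d\int_0^2\Bigl(\rho-\frac{\rho^3}4\Bigr)^{d-3}\rd\rho\sim\frac23\,\frac{\vartheta_4^{d-3}}{\sqrt{2\pi d}} .
\]
Uniformly for $r$ near $\mathbf1$, it gives $\varpi_j\sim d^{-1/2}A(r)e^{dB(r)}$ with smooth $A>0$ and $B$. Since $\varpi_j$ is symmetric and homogeneous of degree $-d$ in $r$, every partial derivative of $B$ at $\mathbf1$ equals $-1/j$. Hence
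\begin{equation}\label{eq:polygon}
\varpi_j\sim\varpi_j(\mathbf1)\prod_eb_e^{-1/j}\qquad\text{uniformly for }d^{-20}\le b_e\le d^4 .
\end{equation}
By Lemma~\ref{lem:vol}(a), the placements with some $b_e<d^{-20}$ contribute $O(d^{-6}\vartheta_j^d)$ to $\Psi_j$, which is negligible.

By (\ref{eq:shape}), in the variable $T=\sigma_{\bar\imath}T_i$ the function $f^*_i/\lambda_i$ converges to $e^{-T}$, except that for hubs it equals 1 on $T<w_o$. It is bounded by a constant times $e^{-T/2}$. This justifies dominated convergence below.

\subsection{The triangle}
For an edge $e=uv$ put $g_e=(\theta_u+\theta_v-c_e)_+$. In a subgraph of the triangle, $C=\sum_v\theta_v-\max_eg_e$. So for the whole triangle $\partial_gC=-\min_eg_e$. Write $\min_eg_e=\int_0^\infty\ind\{c_{uv}<\theta_u+\theta_v-s\text{ for all }uv\}\rd s$. By (\ref{eq:polygon}), with independent exponential variables $\xi_1,\xi_2,\xi_3$,
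\[
\Psi_3(f^*)\sim-\frac{\varpi_3(\mathbf1)}6\int_0^\infty\E\prod_{uv}\frac32\bigl(\xi_u\xi_ve^{-Ds}\bigr)^{2/3}\rd s
=-\frac9{32}\,\Gamma(7/3)^3\,\frac{\varpi_3(\mathbf1)}D .
\]
With (\ref{eq:two}) and (\ref{eq:mfval}) this proves the first formula of Theorem~\ref{thm:first}.

\subsection{The 4-cycle}
We compute (\ref{eq:grad}) for the cycle $z,y,x,y'$, with $z$ of type $o$. The relevant levels are
\[
s=c(z,y)-t,\quad s'=c(z,y')-t,\quad r=c(y,x)-s,\quad r'=c(y',x)-s',\quad s''=c(x,y')-r .
\]
Taking the differences in the two edges at $z$ leaves $U(y,s)U(y',s')$. Let $e,e'$ be the indicators of the edges $yx$ and $y'x$. By (\ref{eq:rec}), this product equals $\ind\{\theta_y>s,\ \theta_{y'}>s'\}(1-B)(1-B')$, where
\[
B=e\,\ind\{s\ge\ell_m,\ \theta_x>r\}\bigl(1-e'\ind\{\theta_{y'}>s''\}\bigr)
\]
and $B'$ is obtained by exchanging $y$ and $y'$. On the event $\{\theta_y>s,\theta_{y'}>s'\}$, the equality $BB'=1$ would imply both $r<r'$ and $r'<r$. So $BB'$ drops out, and
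\[
\partial_gV=\ind\bigl\{s\ge\ell_m,\ \theta_y>s,\ \theta_x>r,\ \theta_{y'}>\max\{s',s''\}\bigr\}+(y\leftrightarrow y').
\]
The component of $\Psi_4'$ of type $o$ is therefore
\[
\int\ind\{s\ge\ell_m\}\,f_m(s)f_o(r)f_m(\max\{s',s''\})\rd y\rd x\rd y' .
\]
This is linear in the restriction of $f_o$ to $I_o$, and $\Psi_4$ vanishes when that restriction does. So $\Psi_4$ is half its integral against $f_o(t)\rd t$. Exchanging $z$ and $x$ exchanges $s'$ and $s''$, and we obtain
\[
\Psi_4(f)=\int\ind\{s\ge\ell_m,\ c(z,y')<t+s''\}\,f_o(t)f_m(s)f_o(r)f_m(s'')\rd t\rd y\rd x\rd y' .
\]

Let $u_0,u_1,u_2,u_3$ be the values of the variable $T$ at the levels $t,s,r,s''$. To leading order, the first three sides have $b_e=u_0u_1$, $u_1u_2$ and $u_2u_3$, and the fourth ranges over $(0,u_0u_3)$. By (\ref{eq:polygon}),
\[
\Psi_4(f^*)\sim\frac{4\varpi_4(\mathbf1)}{3D}\int_{u_1\ge w_o}f^*_of^*_mf^*_of^*_m\prod_{k=0}^3\sqrt{u_k}\rd u_k
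\sim\frac{4\varpi_4(\mathbf1)}{3D}\cdot\frac\pi4\cdot\frac{G\,(G+\frac23w_o^{3/2})}{\alpha^2}.
\]
With (\ref{eq:two}) and (\ref{eq:mfval}) this proves the second formula of Theorem~\ref{thm:first}.\qed

\end{document}
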